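# The Price of Myopia in Dose Allocation with a Global Toxicity Parameter

Claude

*Autonomous unpublished manuscript*

## I. Model Description

A trial treats $n$ patients in sequence with $K$ doses. Patient $t$ receives dose $I(t)$, chosen from the earlier data and possibly at random. The patient has a binary efficacy outcome $X_t$ with mean $q_{I(t)}$ and a binary toxicity outcome $Y_t$ with mean $p_{I(t)}(a)$. Dose $k$ is safe if $p_k(a)\le\theta$. Following [1], [2], the functions $p_k$ are known and share one unknown parameter $a\in\mathcal A$. The main example is the model of the continual reassessment method (CRM) [3],

$$p_k(a)=\left(\frac{\tanh d_k+1}{2}\right)^a. \tag{1}$$

**Assumption 1.** *The set $\mathcal A$ is a compact connected metric space, and each $p_k:\mathcal A\to(0,1)$ is continuous.*

Let $\mathrm{kl}$ be the Bernoulli Kullback–Leibler divergence, and put

$$D_k(b,a)=\mathrm{kl}(p_k(b),p_k(a)),\qquad D(b,a)=\min_k D_k(b,a).$$

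Let $\rho\in[1,\infty]$ be the least constant such that

$$D_j(b,a)\le\rho\,D_k(b,a)\quad\text{for all } j,k,a,b, \tag{2}$$

with $\rho=\infty$ if there is none. Suppose, for example, that $a$ is real, $p_k\in[\eta,1-\eta]$, and $C_1|a-b|\le|p_k(a)-p_k(b)|\le C_2|a-b|$. Pinsker's inequality and the $\chi^2$ bound then give $\rho\le C_2^2/(2\eta(1-\eta)C_1^2)$. For model (1) on a compact interval $\mathcal A\subset(0,\infty)$, this bounds $\rho$ in terms of $\mathcal A$ and the two extreme doses, whatever $K$ is.

The designs in [1] rest on the idea that toxicity is easy to learn because every dose carries information about $a$. We ask whether this makes it unnecessary to choose a dose *in order to* learn about toxicity. Under Assumption 1 we prove three results.

- **Toxicity outcomes only.** Consider the myopic rule, which gives each patient the dose of least posterior expected loss. Its worst ratio to the Bayes-optimal design, over all priors, bounded nonnegative losses and sample sizes, is at most an absolute constant times $\rho$. For $K\ge3$ it is at least $\rho$ (Theorem 6).
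- **No prior given.** In the same setting with $\rho<\infty$, every design is matched by some myopic rule at all values of $a$ simultaneously, up to a factor $O(\rho)$ and an arbitrarily small additive term (Theorem 7).
- **Unknown efficacy.** Suppose that $\rho<\infty$, that the priors are independent, and that the two outcomes are conditionally independent. For utilities affine and nondecreasing in efficacy, an index rule that never plans for toxicity information has Bayes regret within a factor $O(\rho\log n)$ of optimal (Theorem 9).

The absolute constants are large, so these results determine orders of magnitude and give no numerical guarantee at phase I sample sizes. The toxicity model is assumed correct. We address the objectives of the aggressive model of [1], and not its chance-constrained model.

Bartroff and Lai [4] write the CRM and escalation with overdose control [5] as myopic rules. For a two-parameter model, they compare these numerically with approximations to the optimal design. Without a strong parametric model, designs that settle on one dose cannot be consistent [6]. With a global parameter, greedy rules have known regret rates, including $O(\log n)$ Bayes regret for regular models and priors [7], [8]. Such rates do not bound the ratio to the optimum uniformly over priors. Multiplicative guarantees are known for the mistake count of Thompson sampling with independent arms [9], and for the terminal risk of greedy design in Bayesian linear regression [10].

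Our main tool, Lemma 5, is a relaxation of Blackwell's comparison of experiments. Divergences are known to govern that comparison for large samples [11] and large sequential budgets [12]. Lemma 5 gives up a constant factor. In return it holds at every sample size, over a continuum of parameters, and with adaptive sampling on both sides. Its proof borrows the idea of discarding atypical outcomes from the smoothing of max-divergences, and the idea of a distance-penalized envelope from [13].

We first reduce the model to a convenient scale. Write $\varphi_k=\arcsin\sqrt{p_k}$.

**Proposition 2.** *Suppose $\rho<\infty$. Then the curves $p_k$ depend on $a$ only through a real parameter ranging over a compact interval. After exchanging the labels of the two toxicity outcomes at some doses, this parameter can be chosen so that:*

1) *every $\varphi_k$ is strictly increasing and 1-Lipschitz;*

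2) *$(a-b)^2\le\rho\,D(b,a)$ for all $a,b$.*

*Proof.* By (2) and Pinsker's inequality, $p_k$ is a continuous injective function of $p_1$ on the interval $p_1(\mathcal A)$. It is therefore strictly monotone, and relabeling makes it increasing without changing $D_k$.

Parametrize the curve $(\varphi_1,\dots,\varphi_K)$ by arc length in the maximum norm. This gives 1).

The $p_k$ stay in a compact subset of $(0,1)$, so $D_k(b,a)=(2+o(1))(\varphi_k(a)-\varphi_k(b))^2$ uniformly as $|a-b|\to0$. On each cell of a fine partition, (2) then bounds the largest increment of any $\varphi_j$ by $(1+o(1))\sqrt\rho$ times that of $\varphi_k$. Summing gives $|a-b|\le\sqrt\rho\,\Delta$, where $\Delta=|\varphi_k(a)-\varphi_k(b)|$. Jensen's inequality gives $D_k(b,a)\ge-2\log\cos\Delta\ge\Delta^2$. Since $k$ is arbitrary, 2) follows. □

Lemmas 3–5 concern only the laws of the outcomes, and their proofs use this scale. Priors and losses remain functions of the original parameter. When $\rho<\infty$, we set

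$$L=\lceil16000\rho\rceil .$$

### A. Toxicity-Only Model

*1) Problem Formulation:* Here a policy observes only toxicity, as when efficacy is known or is not measured during the trial. Giving dose $k$ costs $\ell(k,a)$, where the loss $\ell$ is any bounded, measurable, nonnegative function. Examples are $|p_k(a)-\theta|$, the overdose indicator $\mathbb 1\{p_k(a)>\theta\}$, a shortfall in known efficacy, and sums of these. For a policy $\psi$ and a prior $\nu$, define

$$R_n(\psi,a)=\mathbb E^\psi_a\sum_{t=1}^n\ell(I(t),a),\qquad R_n(\psi)=\int R_n(\psi,a)\,\nu(da),\qquad R_n^*=\inf_\psi R_n(\psi). \tag{3}$$

*2) Algorithm Description:* The *record* $H_s$ lists the doses and observed outcomes of the first $s$ patients. Write

$$\mathcal L_a(H_s)=\prod_{i\le s}p_{I(i)}(a)^{Y_i}(1-p_{I(i)}(a))^{1-Y_i},\qquad \Lambda_s(b,a)=\log\frac{\mathcal L_b(H_s)}{\mathcal L_a(H_s)} .$$

---

**Algorithm 1** Myopic Dose Allocation

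**Input:** curves $p_k$, prior $\nu$, loss $\ell$.

1: **for** $t=1,\dots,n$ **do**

2: &emsp;Give a dose $I(t)\in\arg\min_k\int\ell(k,a)\,\mathcal L_a(H_{t-1})\,\nu(da)$, with any rule for ties.

3: &emsp;Add $(I(t),Y_t)$ to the record.

4: **end for**

---

The *price of myopia* $\Gamma$ of the model $(p_k)$ is the least constant such that $R_n(\sigma)\le\Gamma R_n^*$ for all $\nu,\ell,n$ and every version $\sigma$ of Algorithm 1.

*3) Performance Analysis:* We show that the data of any trial can imitate a shorter trial run by any other policy. A prior or a loss can emphasize arbitrarily rare events, so the error of the imitation must be multiplicative.

In Lemmas 3–5 we assume $\rho<\infty$. An *arbitrary rule* may also use efficacy outcomes, in which case the statements hold for each fixed $q$.

**Lemma 3.** *Let $m$ patients be allocated by an arbitrary rule. There is an estimator $\hat b$, depending only on their doses and toxicity outcomes, such that*

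$$\mathbb E_a\exp\left(\frac{m\,D(\hat b,a)}{400}\right)\le5\quad\text{for every } a. \tag{4}$$

*Proof.* The case $m=0$ is trivial. Otherwise define

$$A(b)=\sum_{s\le m}\frac{Y_s}{p_{I(s)}(b)},\qquad B(b)=\sum_{s\le m}\frac{1-Y_s}{1-p_{I(s)}(b)},\qquad S(b)=\sum_{s\le m}\frac{Y_s-p_{I(s)}(b)}{\sqrt{p_{I(s)}(b)(1-p_{I(s)}(b))}} .$$

The functions $A$ and $S$ are nonincreasing, and $B$ is nondecreasing. Hence the event

$$U(b)=\{B(b)<m/2\}\cup\{A(b)\ge m/2,\ S(b)\ge0\}$$

shrinks as $b$ increases. Let $\hat b$ be the supremum of the $b$ for which $U(b)$ occurs, or the left endpoint if there is no such $b$.

Fix $a<b$ and write $D=D(b,a)$. We claim that

$$\mathbb P_a[U(b)]\le2e^{-mD/200}. \tag{5}$$

Consider one dose $k$, with $x=p_k(a)<p=p_k(b)$ and $Y\sim\mathrm{Ber}(x)$. Put

$$Z=\frac{Y-p}{\sqrt{p(1-p)}},\qquad G=\log\frac px,\qquad\lambda=\frac{\sqrt D}{4},\qquad\mu=\frac D{50}.$$

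Note that $D\le\mathrm{kl}(p,x)\le pG\le\log(1/x)$. It suffices to prove

$$\mathbb E\exp\left(\frac D4\Big(\frac12-\frac{1-Y}{1-p}\Big)\right)\le e^{-D/16}, \tag{6}$$

$$\mathbb E\exp\left(\lambda Z+\mu\Big(\frac Yp-\frac12\Big)\right)\le e^{-D/200}. \tag{7}$$

Indeed, $D,\lambda,\mu$ do not depend on the dose, so these bounds can be iterated conditionally over the $m$ patients. The exponents in (6) have a nonnegative sum on the first part of $U(b)$, and those in (7) have a nonnegative sum on the second. Markov's inequality then gives (5).

*Proof of (6).* Let $F(v)=\log\mathbb E\,e^{-v(1-Y)/(1-x)}$, so that

$$F'(v)=-\frac{1}{1-x+xe^{v/(1-x)}} .$$

We have $\log(1/x)/(1-x)\le1+\log(1/x)$. For $0\le v\le D/4$ it follows that

$$xe^{v/(1-x)}\le e^{1/4}x^{3/4}\le\tfrac43\left(\tfrac14+\tfrac34x\right)=\tfrac13+x .$$

Thus $F'\le-3/4$ on this range, and $F(D/4)\le-3D/16$. Since $1-p<1-x$, (6) follows.

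*Proof of (7) when $x\ge p/25$.* Here $D\le3.3p$. Put $\Delta=\arcsin\sqrt p-\arcsin\sqrt x$, and let $r$ be the square root of the likelihood ratio of $\mathrm{Ber}(x)$ to $\mathrm{Ber}(p)$. Then $r\ge1/5$, so $-\log r\le(1-r)+\frac52(1-r)^2$. Under $\mathrm{Ber}(p)$, both $2(1-r)$ and $(1-r)^2$ have mean $2(1-\cos\Delta)\le\Delta^2$. Therefore $D\le6\Delta^2$, and so $\lambda\le\tan\Delta$.

Checking the two values of $Y$ shows that

$$r=\cos\Delta-Z\sin\Delta\le(\cos\Delta)\,e^{-Z\tan\Delta}.$$

A change of measure gives $\mathbb E\,e^{2Z\tan\Delta}\le\cos^2\Delta$. This last inequality holds for every mean below $p$, with the corresponding angle $\Delta$. Apply it to the mean $x'\ge x$ whose angle is $\arctan\lambda$. Since $Z$ increases with $Y$ and $\lambda^2\le0.21$,

$$\mathbb E\,e^{2\lambda Z}\le(1+\lambda^2)^{-1}\le e^{-D/20}.$$

Also $2\mu/p\le0.14$, so

$$\mathbb E\,e^{2\mu(Y/p-1/2)}=e^{-\mu}\big(1+x(e^{2\mu/p}-1)\big)\le e^{-\mu}(1+3\mu)\le e^{2\mu}.$$

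By Cauchy–Schwarz, the left side of (7) is at most $e^{-D/40+D/50}=e^{-D/200}$.

*Proof of (7) when $x<p/25$.* Put $\tau=\lambda/\sqrt{p(1-p)}+\mu/p$ and $w=\min(1,\tau)$. Since $\mu/4=D/200$, inequality (7) is equivalent to

$$\mathbb E\exp\big(\tau(Y-p)+3\mu/4\big)\le1 .$$

Because $\tau p\ge\mu$, this exponent is at most $-\tau p/4$ when $Y=0$. When $Y=1$ it equals a number $\alpha\in[0,\tau]$, and

$$\alpha\le\lambda/\sqrt p+\mu/p\le\sqrt G/4+G/50\le G/2 .$$

Hence

$$x(e^\alpha-1)\le xe^{\alpha}\min(1,\alpha)\le w\sqrt{xp}\le\frac{pw}5,$$

$$(1-x)(1-e^{-\tau p/4})\ge\frac{24}{25}\cdot\frac78\cdot\frac{pw}4\ge\frac{pw}5 .$$

These two bounds prove (7), and with it (5).

If $\hat b>b$, then $U(b)$ occurs. If $\hat b<b$, then $\{A(b)<m/2\}\cup\{B(b)\ge m/2,\ S(b)\le0\}$ occurs. The latter event is $U(b)$ with the outcome labels and the parameter order reversed, so it satisfies (5) when $b<a$. The function $D(\cdot,a)$ is continuous and increases away from $a$ on each side. Therefore $\mathbb P_a[mD(\hat b,a)>z]\le4e^{-z/200}$ for all $z>0$. Integrating this tail gives (4). □

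Call a record of length $s\le t$ *$(b,t)$-typical* if

$$\Lambda_i(b,a)\le1+40\rho t\,D(b,a)\quad\text{for all } i\le s\text{ and all } a. \tag{8}$$

The empty record is typical. Typicality can be decided without knowing the true parameter.

**Lemma 4.** *Under an arbitrary rule, $\mathbb P_b[H_t\text{ is }(b,t)\text{-typical}]\ge1/2$.*

*Proof.* Assume $t\ge1$. Let $\mathbb E_s$ denote expectation under $b$, given the past and $I(s)$. Let $f_s(a)$ be the probability under $a$ of the outcome $Y_s$ at dose $I(s)$. Put

$$r_s(a)=\sqrt{f_s(a)/f_s(b)},\qquad M_s(a)=\sum_{i\le s}\big(\mathbb E_i r_i(a)-r_i(a)\big).$$

With $\chi(r)=r-1-\log r\ge0$, we have

$$-\log r_s=(1-\mathbb E_sr_s)+\chi(r_s)+(\mathbb E_sr_s-r_s).$$

The first term is nonnegative, and $\chi(r_s)\le\mathbb E_s\chi(r_s)/f_s(b)$. So the first two terms add up to at most $\mathbb E_s[-\log r_s]/f_s(b)=D_{I(s)}(b,a)/(2f_s(b))$. By (2), for all $a$ and all $s\le t$,

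$$\Lambda_s(b,a)\le\rho D(b,a)\,W+2M_s(a),\qquad W=\sum_{i\le t}\frac1{f_i(b)}. \tag{9}$$

Since $\mathbb E_bW=2t$, we have $W\le8t$ with probability at least $3/4$.

Writing $\varphi=\varphi_{I(s)}$, the variable $r_s(u)$ equals $\sin\varphi(u)/\sin\varphi(b)$ if $Y_s=1$, and $\cos\varphi(u)/\cos\varphi(b)$ otherwise. It is Lipschitz in $u$, and $\mathbb E_s r_s'(u)^2=\varphi'(u)^2\le1$ for almost every $u$. For such $u$, the process $M_s'(u)$ is a martingale with $\mathbb E_bM_t'(u)^2\le t$. Thus

$$V_s=\int\frac{M_s'(u)^2}{1+36t(u-b)^2}\,du$$

is a nonnegative submartingale with $\mathbb E_bV_t\le\pi\sqrt t/6$. By Doob's inequality, $\max_{s\le t}V_s\le2\pi\sqrt t/3$ with probability at least $3/4$.

On this event put $z=6\sqrt t\,|a-b|$. Since $M_s(b)=0$, Cauchy–Schwarz gives

$$M_s(a)^2\le V_s\,\frac{z+z^3/3}{6\sqrt t}\le\frac\pi9\Big(z+\frac{z^3}3\Big)\le\frac\pi{18}(1+z^2)^2 .$$

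By Proposition 2, $2|M_s(a)|\le0.84(1+z^2)\le1+31\rho tD(b,a)$. Together with (9), this proves (8) with probability at least $1/2$. □

**Lemma 5.** *Let $\psi$ be a toxicity-only policy, and let $m\ge Lt$ patients be allocated by an arbitrary rule. From their record and independent randomization, one can generate a record $\tilde H$ of length $t$ such that*

$$\mathbb P_a[\tilde H=h]\le28\,\mathbb P_a^\psi[H_t=h]\quad\text{for all } a\text{ and } h. \tag{10}$$

*Proof.* Compute $\hat b$. Draw $\tilde H$ from $\mathbb P^\psi_{\hat b}$, conditioned on being $(\hat b,t)$-typical. The dose-selection probabilities of $\psi$ cancel in likelihood ratios, so Lemma 4 and (8) give

$$\mathbb P[\tilde H=h\mid\hat b]\le2\,e^{1+40\rho tD(\hat b,a)}\,\mathbb P_a^\psi[H_t=h].$$

Now $40\rho t\le m/400$. By Lemma 3, averaging over $\hat b$ gives (10) with the constant $10e<28$. □

**Theorem 6.** *Let Assumption 1 hold. If $\rho<\infty$, then for every prior, every bounded nonnegative loss and every $n$, each version $\sigma$ of Algorithm 1 satisfies*

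$$R_n(\sigma)\le28L\,R^*_{\lceil n/L\rceil}\le28L\,R_n^*. \tag{11}$$

*If $K\ge3$, then, whether or not $\rho$ is finite,*

$$\rho\le\Gamma\le4.5\times10^5\,\rho. \tag{12}$$

*Proof. Upper bound.* Fix a policy $\psi$ and a patient $s$, and put $t=\lfloor(s-1)/L\rfloor$. Apply Lemma 5 to the first $s-1$ patients of $\sigma$, and let $J$ be the dose that $\psi$ selects after $\tilde H$. Then $J$ is a randomized function of the data available to $\sigma$. Since $\sigma$ minimizes the posterior expected loss and $\ell\ge0$,

$$\mathbb E^\sigma\ell(I(s),a)\le\mathbb E\,\ell(J,a)\le28\,\mathbb E^\psi\ell(I(t+1),a),$$

where $a\sim\nu$. Each value of $t+1=\lceil s/L\rceil$ arises from at most $L$ patients $s$. Summing over $s$ and minimizing over $\psi$ gives (11), and hence the upper bound in (12).

*Lower bound.* Clearly $\Gamma\ge1$. Take $a,b,j,k$ with $D_j(a,b)>D_k(a,b)$, and take a third dose $i$. Fix $\epsilon>0$ and a large integer $T$, and let $n=T^2$. Use the prior on $\{a,b\}$ with $\nu(a)/\nu(b)=e^{-T}$, and the following losses.

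| Dose | Loss at $a$ | Loss at $b$ |
|---|---|---|
| $i$ | $0$ | $1$ |
| $k$ | $1$ | $0$ |
| all others, including $j$ | $1+\epsilon$ | $0$ |

Algorithm 1 gives dose $k$ at least until the first time $\tau$ at which $\Lambda_\tau(a,b)\ge T$. Under $a$, the strong law gives $\tau/T\to1/D_k(a,b)$ almost surely, with $\tau=\infty$ if $D_k(a,b)=0$. Since $R_n(\sigma)\ge\nu(a)\mathbb E_a\min(\tau,n)$, Fatou's lemma yields

$$\liminf_{T\to\infty}\frac{R_n(\sigma)}{\nu(a)T}\ge\frac1{D_k(a,b)} .$$

Compare this with the policy that gives dose $j$ until $\Lambda_s(a,b)\ge T+\log n$, and dose $i$ afterwards. Under $b$, the likelihood ratio is a nonnegative martingale with mean one. The policy therefore switches with probability at most $e^{-T}/n$, and its expected loss is at most $e^{-T}$. Under $a$, the increments of $\Lambda_s$ are bounded, so Wald's identity bounds the expected switching time by $(T+\log n+O(1))/D_j(a,b)$. Thus

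$$R_n^*\le\nu(a)\left((1+\epsilon)\frac{T+\log n+O(1)}{D_j(a,b)}+1\right).$$

Letting $T\to\infty$ and then $\epsilon\to0$ gives $\Gamma\ge D_j(a,b)/D_k(a,b)$. Take the supremum over $a,b,j,k$. □

For $K\ge3$, Theorem 6 and Proposition 2 show that a finite price of myopia forces the toxicity model to be effectively one-dimensional. The two-parameter logistic model has $\Gamma=\infty$, since two of its curves can agree at one dose and differ at another. The Hölder conditions of [1] are not sufficient either. They allow $p_1=0.2+a/10$ and $p_2=0.5+a^3/10$ on $[-1,1]$, which give $\rho=\infty$. These negative statements concern the worst loss, and a particular loss may behave better.

Thompson sampling has no guarantee like (11), even when $\rho=1$. Take two equally likely parameter values. Let doses 1 and 2 have losses $(0,1)$ and $(1,0)$, and let dose 3 have losses $(\epsilon,\epsilon)$. Thompson sampling loses $1/2$ in expectation on the first patient, whereas $R_n^*\le n\epsilon$.

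The next result is an approximate sequential analogue of Wald's complete class theorem. It permits several objectives, such as efficacy shortfall and the number of overdoses.

**Theorem 7.** *Let Assumption 1 hold with $\rho<\infty$. Fix $n$, a toxicity-only policy $\psi$, a number $\epsilon>0$, and bounded nonnegative losses $\ell^1,\dots,\ell^r$ with risks $R_n^1,\dots,R_n^r$. There are a finitely supported prior, weights $w_i(a)\ge0$, and a version $\sigma$ of Algorithm 1 with loss $\sum_iw_i(a)\ell^i(k,a)$ and randomized ties, such that*

$$R^i_n(\sigma,a)\le28L\,R_n^i(\psi,a)+\epsilon\quad\text{for all } a\in\mathcal A\text{ and all } i. \tag{13}$$

*Proof.* Let $v(a)$ be the vector with coordinates $\mathcal L_a(h)\ell^i(k,a)$, indexed by $i$, $k$ and the records $h$ of length less than $n$. Under any policy, each risk is a linear function of $v(a)$ with coefficients in $[0,1]$. The vectors $v(a)$ form a bounded set in finite dimension. Given $\epsilon'>0$, choose a finite set $\mathcal A_0\subset\mathcal A$ whose vectors are $\epsilon'$-dense in this set for the $1$-norm.

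Consider the following finite game. Nature chooses $(a,i)\in\mathcal A_0\times\{1,\dots,r\}$. For each record $h$, a separate player chooses a dose $k$, and together these choices form a policy $\sigma$. Nature and player $h$ receive, respectively,

$$\frac{R_n^i(\sigma,a)}{R_n^i(\psi,a)+\epsilon'}\qquad\text{and}\qquad-\frac{\mathcal L_a(h)\,\ell^i(k,a)}{R_n^i(\psi,a)+\epsilon'} .$$

Every finite game has an equilibrium in mixed strategies [14]. Let $\xi$ be Nature's equilibrium strategy. The strategies of the other players form a randomized policy $\sigma$.

Each record player uses only best responses. Hence $\sigma$ is a version of Algorithm 1 with the prior $\nu(a)=\sum_i\xi(a,i)$ and the weights $w_i(a)=\xi(i\mid a)/(R_n^i(\psi,a)+\epsilon')$, taken to be zero off the support of $\nu$. For this prior and loss, $\psi$ has Bayes risk at most 1, and Nature's payoff is the Bayes risk of $\sigma$. By (11), that payoff is at most $28L$.

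Nature also plays a best response, so none of its pure strategies earns more than $28L$. For every $a\in\mathcal A$, the choice of $\mathcal A_0$ now gives $R_n^i(\sigma,a)\le28L(R_n^i(\psi,a)+2\epsilon')+\epsilon'$. Take $\epsilon'=\epsilon/(56L+1)$. □

A second objective in [1] is to identify the maximum tolerated dose while allocating for efficacy. Lemma 5 bounds the cost of doing so.

**Corollary 8.** *Let Assumption 1 hold with $\rho<\infty$. Suppose some toxicity-only design with $\lfloor n/L\rfloor$ patients identifies a target dose $k^\circ(a)$ with error probability $\delta(a)$. Then every allocation of $n$ patients, including one driven only by efficacy, admits a randomized recommendation with error probability at most $28\,\delta(a)$ for every $a$.*

*Proof.* Apply the recommendation rule of that design to $\tilde H$, and use (10). □

### B. Joint Efficacy–Toxicity Model

*1) Problem Formulation:* Now $q_1,\dots,q_K$ are unknown and follow no dose–efficacy curve. Policies observe both $X_t$ and $Y_t$, which we assume independent given the dose and the parameters. Under the prior, $a,q_1,\dots,q_K$ are independent, with arbitrary marginal laws. Dose $k$ has utility

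$$u_k=g_k(a)\,q_k-c_k(a), \tag{14}$$

where $g_k\ge0$ and $c_k$ are known, bounded and measurable. With $\Delta_k=\max_ju_j-u_k$, the Bayes regret and its optimum are

$$\mathrm{Reg}_n(\psi)=\mathbb E^\psi\sum_{t=1}^n\Delta_{I(t)},\qquad\mathrm{Reg}^*_n=\inf_\psi\mathrm{Reg}_n(\psi). \tag{15}$$

Taking $g_k=1$ and $c_k=\kappa\mathbb 1\{p_k(a)>\theta\}$ combines the two objectives of the aggressive model of [1], with any price $\kappa\ge0$ per overdose. Taking $g_k=\mathbb 1\{p_k(a)\le\theta\}$ instead makes the benchmark the most effective safe dose, whenever a safe dose exists.

*2) Algorithm Description:* For a discount factor $\beta\in[0,1)$, the Gittins index of dose $k$ is

$$G_k(\beta)=\sup_{\tau\ge1}\frac{\mathbb E\sum_{s=1}^{\tau}\beta^{s-1}X_{k,s}}{\mathbb E\sum_{s=1}^{\tau}\beta^{s-1}} .$$

Here $X_{k,1},X_{k,2},\dots$ are future efficacy outcomes at dose $k$ under its current posterior, and $\tau$ ranges over their stopping times. Gittins' theorem [15] states that, for independent arms with bounded rewards, always playing an arm of largest index maximizes the expected discounted reward. Replacing the reward $X$ by $gX-c$, with $g\ge0$, changes the index to $gG_k(\beta)-c$.

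The utilities (14) are dependent through $a$, so the theorem does not apply to them directly. Algorithm 2 freezes the toxicity posterior over stages of doubling length. It uses only single-dose indices and posterior means, and it needs neither $n$ nor $\rho$.

---

**Algorithm 2** Index Dose Allocation with Frozen Toxicity Estimates

**Input:** curves $p_k$, priors, functions $g_k$ and $c_k$.

1: **for** $m=1,2,4,8,\dots$ **do**

2: &emsp;Set $\bar g_k=\mathbb E[g_k(a)\mid H_{m-1}]$ and $\bar c_k=\mathbb E[c_k(a)\mid H_{m-1}]$ for all $k$, and set $\beta=1-1/m$.

3: &emsp;**for** $t=m,\dots,2m-1$ **do**

4: &emsp;&emsp;Give a dose $I(t)\in\arg\max_k\{\bar g_kG_k(\beta)-\bar c_k\}$.

5: &emsp;&emsp;Record $X_t$ and $Y_t$, and update the posterior of $q_{I(t)}$.

6: &emsp;**end for**

7: **end for**

---

*3) Performance Analysis:*

**Theorem 9.** *Let Assumption 1 hold with $\rho<\infty$. Assume independent priors, conditionally independent outcomes and utilities (14), as above. For every $n$, Algorithm 2 satisfies*

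$$\mathrm{Reg}_n\le120L\sum_{j=0}^{\lfloor\log_2n\rfloor}\mathrm{Reg}^*_{\lceil2^j/L\rceil}\le120L\,(1+\log_2n)\,\mathrm{Reg}_n^*. \tag{16}$$

*Proof.* Fix the stage of length $m$, and put $t=\lceil m/L\rceil$. Let $\psi$ be any policy. We show that the expected regret of this stage is at most $120L\,\mathrm{Reg}_t(\psi)$.

*Step 1: optimality among blind continuations.* Call an infinite continuation of the trial *blind* if it uses $H_{m-1}$, later efficacy outcomes and independent randomization, but no later toxicity outcome.

The likelihood factorizes, so $a,q_1,\dots,q_K$ are independent given $H_{m-1}$. Under a blind continuation, $a$ is also conditionally independent of $q$ and the later doses taken together. The conditional expected utility at any later time $s$ is therefore that of $\bar g_{I(s)}q_{I(s)}-\bar c_{I(s)}$. The term $\max_ju_j$ does not depend on the policy.

By Gittins' theorem, the rule of this stage, continued forever, minimizes the $\beta$-discounted regret among blind continuations. Moreover $\Delta_k\ge0$ and $\beta^{m-1}\ge1/e$, with $0^0=1$. So the expected regret of the stage is at most $e$ times the discounted regret of any blind continuation.

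*Step 2: a blind continuation that imitates $\psi$.* Compute $\hat b$ from $H_{m-1}$ as in Lemma 3. An *attempt* runs $\psi$ from an empty artificial record. When $\psi$ requests dose $k$, we give that dose to $L$ real patients. We return to $\psi$ the first of their efficacy outcomes, together with an artificial toxicity outcome drawn from $\mathrm{Ber}(p_k(\hat b))$.

The attempt ends after $t$ requests, or earlier if its artificial record ceases to be $(\hat b,t-1)$-typical. A new attempt then begins. This continuation is blind.

Condition on $(a,q,H_{m-1})$. The attempts are then independent and identically distributed, and the artificial record evolves as under $\mathbb P^\psi_{\hat b,q}$. Request $i$ is served only if the preceding artificial record is typical. The likelihood ratio of that record between $(\hat b,q)$ and $(a,q)$ is $e^{\Lambda_{i-1}(\hat b,a)}$. By (8), the expected undiscounted regret of one attempt is at most

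$$L\,e^{1+40\rho(t-1)D(\hat b,a)}\;\mathbb E^\psi_{a,q}\sum_{i=1}^t\Delta_{I(i)}. \tag{17}$$

*Step 3: summation.* By Lemma 4, an attempt serves all $t$ requests with probability at least $1/2$, and it then treats $Lt\ge m$ patients. Its number of patients $N$ therefore satisfies $\mathbb E\beta^N\le(1+e^{-1})/2$. Each attempt is conditionally independent of its starting time. Hence the conditional discounted regret of the continuation is at most $2/(1-e^{-1})$ times (17).

Since $L(t-1)\le m-1$, Lemma 3 gives $\mathbb E[e^{40\rho(t-1)D(\hat b,a)}\mid a,q]\le5$. Averaging over $H_{m-1}$ and then over the prior bounds the regret of the stage by

$$e\cdot\frac2{1-e^{-1}}\cdot5eL\cdot\mathrm{Reg}_t(\psi)\le120L\,\mathrm{Reg}_t(\psi).$$

Minimize over $\psi$ and sum over the stages with $m\le n$. An incomplete last stage costs no more than a complete one, and $\mathrm{Reg}_t^*$ is nondecreasing in $t$. This proves (16). □

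The logarithm does not affect polynomial rates. If $\mathrm{Reg}_t^*\le Bt^\gamma$ for all $t\le n$ and some $\gamma>0$, the first bound in (16) gives $\mathrm{Reg}_n\le120LBn^\gamma/(1-2^{-\gamma})$. We do not know whether some index rule removes the logarithm for all priors.
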